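# Channel Coding With Increased Encoder Side Information: Capacity Within a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(S_{1,i},S_{2,i})$ be the i.i.d. states of a memoryless channel with finite alphabets. The encoder observes $S_1^n$ noncausally, together with a rate-limited description of $S_2^n$, and the decoder observes $S_2^n$. Shirazi, Basher and Permuter bounded the capacity from below by combining Wyner–Ziv and Gelfand–Pinsker coding, and conjectured that their bound is tight. We prove that the capacity is at most twice this bound, and that the factor two cannot be reduced. The conjecture is therefore false. The worst-case ratio remains two when the bound is applied to any fixed number of channel uses. Our converse is a single-letter bound that never exceeds the two earlier upper bounds, both of which can be loose by an unbounded factor. We also determine the capacity when the states are independent given a common part, when the decoder can recover $S_1$ symbol by symbol, and when the channel has a transitive input symmetry.

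**Index Terms.** Channel capacity, Gelfand–Pinsker coding, multi-letter coding, partial side information, rate-limited state description, Wyner–Ziv coding.

## I. Introduction

This paper concerns a point-to-point channel governed by two correlated state sequences. Following [1], we call $S_1$ the encoder's side information (ESI) and $S_2$ the decoder's side information (DSI). Besides the ESI, the encoder receives a description of the DSI at rate $R'$. For example, an interferer near the receiver may report its signal over a slow link to a transmitter that already has a noisy measurement of it.

This model is Case 2 of Theorem 1 of Shirazi, Basher and Permuter [1]. It is the only case of that theorem whose capacity, $C_2(R')$, was left undetermined. They gave a lower bound $C_2^{lb}$ and two upper bounds, each obtained by dropping one of the two Markov conditions of the lower bound. In the remark after their Lemma 1 they conjectured that $C_2=C_2^{lb}$. We show that for all finite-alphabet channels
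$$C_2^{lb}(R')\le C_2(R')\le 2\,C_2^{lb}(R'),$$
and that no smaller constant is valid.

The gain has a simple origin. In the scheme of [1], the encoder recovers a codeword that is a function of the DSI, so the decoder knows what the encoder has recovered. Suppose that the description is instead the sum of two DSI symbols. The encoder can then convert a private linear observation of the first symbol into one of the second, and vice versa. One description serves two channel uses. Moreover, the decoder does not know which observations the encoder holds, and learning this can be valuable to it.

### A. Channel capacity with rate-limited state information

The lower bound of [1] combines the schemes of Wyner and Ziv [2] and of Gelfand and Pinsker [3]. At $R'=0$ the capacity is that of Cover and Chiang [4]. The case without ESI was treated by Heegard and El Gamal [5] and by Rosenzweig, Steinberg and Shamai [6]. Steinberg [7] solved the problem in which the description goes to the decoder. Lapidoth, Wang and Yan [8] solved a related problem in which the describing party knows the message. For general correlated ESI and DSI, we know of no improvement on the bounds of [1].

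Our converse starts from the auxiliary random variable of Kaspi's two-way source coding problem [9] and from the Csiszár sum identity. These give both Markov conditions, but leave a remainder. The new step is to read the block a second time, in reverse order, and to bound the remainder by a rate that Shannon strategies [10] achieve.

### B. Coding across channel uses

Two-letter codes are known to beat the Han–Kobayashi region [11] and Marton's region [12]. Those examples were found numerically. Ours is analytic and attains the largest possible ratio in the limit.

The construction borrows several ideas:

- Sending a sum that serves two purposes goes back to Körner and Marton [13] and to network coding [14].
- One component of our channel is a finite-field version of the fading-dirt channel studied by Rini and Shamai [15]. We analyze it by the collision argument behind the leftover hash lemma [16].
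- The other component needs a property close to that of the non-malleable extractors of Dodis and Wichs [17]. Linear extractors of that kind were obtained probabilistically in [18]. We prove the variant we need directly.

### C. Organization of the paper and main contributions

For finite-alphabet channels, we contribute 1) a single-letter upper bound that improves both upper bounds of [1] and is at most $2C_2^{lb}$, 2) the exact capacity of three classes of channels, and 3) a family of channels on which the factor two is approached, even against any fixed multi-letter extension of $C_2^{lb}$.

Section II gives the definitions and Section III states the results. Section IV presents the examples, and Section V lists what remains open. The proofs are in Appendices A–D.

## II. Problem Setting and Definitions

**Notations.** All alphabets are finite and logarithms are to base two. We write $S_1^{i}=(S_{1,1},\dots,S_{1,i})$, $S_{1,i}^n=(S_{1,i},\dots,S_{1,n})$ and $S_{1,\mathcal I}=(S_{1,j})_{j\in\mathcal I}$, and likewise for other sequences. The notation $A-B-C$ means that $A$ and $C$ are independent given $B$.

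### A. Definitions and problem formulation

**Definition 1.** A *channel* consists of a state law $p(s_1,s_2)$ and a memoryless transition law $p(y|x,s_1,s_2)$. The state pairs are i.i.d. and independent of the message $W$, which is uniform on $\{1,\dots,2^{nR}\}$.

**Definition 2.** An $(n,2^{nR},2^{nR'})$ *code* is given by three maps,
$$T=f_v(S_2^n)\in\{1,\dots,2^{nR'}\},\qquad X^n=f(W,S_1^n,T),\qquad \hat W=g(Y^n,S_2^n,T).$$
The *capacity* $C_2(R')$ is the supremum of the rates $R$ for which some sequence of such codes has $\Pr\{\hat W\ne W\}\to0$.

### B. Single-letter expressions

**Definition 3.** The set $\mathcal P(R')$ consists of the joint laws
$$p(s_1,s_2)\,p(v|s_2)\,p(u|s_1,v)\,p(x|u,s_1,v)\,p(y|x,s_1,s_2)\tag{1}$$
that satisfy $I(V;S_2|S_1)\le R'$. The subset in which also $U-V-(S_1,S_2)$ is denoted $\mathcal P_0(R')$.

For a law of the form (1), put
$$\Phi=I(U;Y,S_2|V)-I(U;S_1|V)=I(U;Y|S_2,V)-I(U;S_1|S_2,V),\tag{2}$$
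$$\Psi=\Phi+I(V;Y|S_2)=I(U,V;Y|S_2)-I(U,V;S_1|S_2).\tag{3}$$
The second equalities use $U-(S_1,V)-S_2$ and $V-S_2-S_1$, respectively. Define
$$C_2^{lb}(R')=\max_{\mathcal P(R')}\Phi,\qquad C_2^{st}(R')=\max_{\mathcal P_0(R')}I(U;Y|S_2,V).\tag{4}$$
Lemma 1 below shows that the maxima exist. The second expression corresponds to Shannon strategies. Since $\Phi=I(U;Y|S_2,V)$ on $\mathcal P_0(R')$,
$$C_2^{st}(R')\le C_2^{lb}(R').\tag{5}$$

The upper bounds of [1] maximize $I(U;Y,S_2|V)-I(U;S_1|V)$ under the same rate constraint, but over larger sets. For $C_2^{ub1}$, the factor $p(v|s_2)$ in (1) is replaced by $p(v|s_1,s_2)$. For $C_2^{ub2}$, the factor $p(u|s_1,v)$ is replaced by $p(u|s_1,s_2,v)$. Theorem 1 of [1] states that
$$C_2^{lb}(R')\le C_2(R')\le\min\{C_2^{ub1}(R'),C_2^{ub2}(R')\}.\tag{6}$$
We use only the first of these inequalities.

**Definition 4.** The *$k$-letter bound* $C_{2,k}^{lb}(R')$ is $1/k$ times the value of $C_2^{lb}(kR')$ for the channel formed by $k$ independent uses of the given one.

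Product laws show that $C_2^{lb}\le C_{2,k}^{lb}$. Coding over blocks of length $k$ shows that $C_{2,k}^{lb}\le C_2$.

## III. Coding With Increased ESI: Main Results

We first bound the capacity of a general channel, then give cases in which it is known exactly, and finally show that the general bound has the best constant.

### A. The capacity within a factor of two

Define
$$C_2^{ub}(R')=\max_{\mathcal P(R')}\ \min\big\{\Phi+C_2^{st}(R'),\ \Psi,\ I(X;Y|S_1,S_2,V)\big\}.\tag{7}$$
The maximum runs over the same laws as the lower bound, so both Markov conditions hold.

**Theorem 1 (General bounds).** For every channel and every $R'\ge0$,
$$C_2^{lb}(R')\le C_2(R')\le C_2^{ub}(R')\le C_2^{lb}(R')+C_2^{st}(R')\le 2\,C_2^{lb}(R').\tag{8}$$
Moreover,
$$C_2^{ub}(R')\le\min\big\{C_2^{ub1}(R'),\ C_2^{ub2}(R')-H(S_2|S_1)\big\}.\tag{9}$$

The proof is in Appendix A.

**Lemma 1.** In (4) and (7) it suffices to take $|\mathcal U|\le|\mathcal X||\mathcal S_1|+1$ and $|\mathcal V|\le|\mathcal Y||\mathcal S_2|+4$, and the maxima are attained.

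The proof is in Appendix D.

### B. Channels for which the lower bound is the capacity

**Theorem 2 (Exact capacity).** Each of the following conditions implies $C_2(R')=C_2^{lb}(R')$.

- (a) Some $J$ is both a function of $S_1$ and a function of $S_2$, and $S_1-J-S_2$.
- (b) There is a map $\varphi$ such that $s_1=\varphi(y,s_2)$ whenever $p(s_1,s_2)p(y|x,s_1,s_2)>0$.
- (c) A finite group acts on $\mathcal Y$ and acts transitively on $\mathcal X$, and $p(\gamma y|\gamma x,s_1,s_2)=p(y|x,s_1,s_2)$ for every group element $\gamma$.
- (d) $R'=0$ or $R'\ge H(S_2|S_1)$.

Under (b), (c) or (d) we also have $C_2^{ub}(R')=C_2^{lb}(R')$.

The proof is in Appendix B. Condition (a) covers independent states, and states of which one is a function of the other. The capacities in (d) are those of [4]. We include them because the new upper bound is tight there.

### C. Sharpness of the factor two

**Theorem 3 (Sharpness).** There is a sequence of channels, indexed by $m\ge4$, such that for every fixed integer $k\ge1$ and every fixed $\rho\ge0$,
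$$\lim_{m\to\infty}\frac{C_{2,k}^{lb}(\rho m^2)}{m}=\min\{\rho,1\},\tag{10}$$
$$\lim_{m\to\infty}\frac{C_2(\rho m^2)}{m}=\lim_{m\to\infty}\frac{C_2^{ub}(\rho m^2)}{m}=\min\{2\rho,1\}.\tag{11}$$
On these channels, $C_2^{ub1}(R')\ge m$ and $C_2^{ub2}(R')\ge m$ for every $R'$.

The channels are defined in Example 2, and the proof is in Appendix C.

*Remark.* Taking $\rho=1/2$ shows that, for each $k$, the smallest constant $c$ for which $C_2\le c\,C_{2,k}^{lb}$ always holds is exactly two. The additive gap is unbounded, and the case $k=1$ refutes the conjecture of [1]. Taking $\rho=0$ shows that $\min\{C_2^{ub1},C_2^{ub2}\}$ is not within any constant factor of the capacity.

## IV. Examples

Throughout this section, $\mathcal K$ is the field with $N=2^m$ elements.

**Example 1 (Additive channels).** Suppose that $Y$ is the sum, in a finite abelian group, of $X$ and a noise whose law depends only on $(S_1,S_2)$. Theorem 2(c) gives $C_2=C_2^{lb}$ for every state law and every $R'$.

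The description can matter greatly on such a channel. Take $Y=X+S_1S_2$ with $S_1,S_2$ independent and uniform on $\mathcal K$. At $R'=m$ the encoder cancels the product, and the capacity is $m$. At $R'=0$, the state $S_2$ is independent of $(S_1,V,U,X)$. Lemma 3 in Appendix C then gives
$$\Psi\le H(S_1|U,V)-H(Y|S_2,U,V)\le1,$$
so the capacity is at most one bit. A decoder that learned $S_1$ would nevertheless recover all $m$ input bits. Thus $S_1$ acts as a key.

**Example 2 (Exchanging keys between two channel uses).** For $m\ge4$ put
$$d=m^2,\qquad \ell=\lceil\log\log m\rceil,\qquad q=2^\ell.$$
A *table* is a map from $\mathcal K$ to the set of $\ell\times d$ matrices over $\mathbb F_2$. Let the tables $F,G$, the vector $\Theta\in\mathbb F_2^d$ and the *key* $K\in\mathcal K$ be independent and uniform. Put $J=(F,G)$ and define the *tag* $L=G(K)\Theta$. The states are
$$S_1=(J,K,L),\qquad S_2=(J,\Theta).$$
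The input is $X=(\hat K,\hat L,M)\in\mathcal K\times\mathbb F_2^\ell\times\mathcal K$. The channel draws an independent $\Xi$, uniform on $\mathcal K$, and outputs $Y=(E,\Xi,Z)$, where
$$E=\begin{cases}\hat K,&\hat L=F(\hat K)\Theta,\\ \mathsf e,&\text{otherwise},\end{cases}\qquad Z=M+\Xi K.\tag{12}$$
Here $\mathsf e$ is an erasure symbol.

As in Example 1, the decoder needs $K$ in order to read $M$. The output $E$ can carry a key, but only one with a valid tag from table $F$, whereas the encoder's own tag comes from table $G$. If two channel uses have swapped tables, however, the sum of their vectors $\Theta$ lets each of them carry the key of the other. This costs $d/2$ description bits per use. We will see that a single-letter scheme needs about $d$ bits per use for the same message rate.

## V. Open Problems

Theorems 1 and 3 determine the worst-case loss of $C_2^{lb}$, but they do not give the exact capacity of a general channel. By Theorem 3, no fixed multi-letter extension of $C_2^{lb}$ does so either.

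The alphabets in Example 2 are very large. We do not know whether $C_2=C_2^{lb}$ when all alphabets are binary. We also do not know whether a constant-factor result holds for the model of [1, Section VII], where descriptions travel in both directions.

## Appendix A. Proof of Theorem 1

The first inequality in (8) is (6). The third is immediate from (7), and the fourth follows from (5). It remains to prove $C_2\le C_2^{ub}$ and (9).

Fix a sequence of codes with vanishing error probability. Since $T$ is a function of $S_2^n$, Fano's inequality gives
$$nR\le I(W;Y^n|S_2^n)+n\epsilon_n,\qquad \epsilon_n\to0.\tag{13}$$

### A. Two sets of auxiliary random variables

**Lemma 2.** Fix $i$, split the other indices into two sets $\mathcal I$ and $\mathcal I'$, and let $V^\circ=(T,S_{2,\mathcal I},S_{1,\mathcal I'})$. Then:

- (i) For every function $U^\circ$ of $(W,S_{1,\mathcal I},Y_{\mathcal I})$, the law of $(S_{1,i},S_{2,i},V^\circ,U^\circ,X_i,Y_i)$ has the form (1).
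- (ii) $S_{1,\mathcal I}-V^\circ-(S_{1,i},S_{2,i})$.
- (iii) $(S_{1,\mathcal I},Y_i)-(V^\circ,S_{2,i})-(S_2^n,S_{1,\mathcal I'})$.

*Proof.* Given $(S_2^n,S_{1,\mathcal I'})$, the law of $(S_{1,i},W,S_{1,\mathcal I},X^n,Y_{\mathcal I},Y_i)$ is
$$p(s_{1,i}|s_{2,i})\Big[p(w)\prod_{j\in\mathcal I}p(s_{1,j}|s_{2,j})\Big]\Big[\mathbf 1\{x^n=f(w,s_1^n,t)\}\prod_{j\in\mathcal I}p(y_j|x_j,s_{1,j},s_{2,j})\Big]p(y_i|x_i,s_{1,i},s_{2,i}).$$
This depends on the conditioning variables only through $(v^\circ,s_{2,i})$, which proves (iii). The first bracket is a law of $(W,S_{1,\mathcal I})$ given $v^\circ$. The second is a law of $(X^n,Y_{\mathcal I})$ given $(v^\circ,w,s_{1,\mathcal I},s_{1,i})$. Summing out the unwanted variables gives (i) and (ii). ∎

We use the lemma with $\mathcal I=\{1,\dots,i-1\}$ and with $\mathcal I=\{i+1,\dots,n\}$. Define
$$V_i=(T,S_2^{i-1},S_{1,i+1}^n),\qquad U_i=(W,Y^{i-1}),$$
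$$V_i'=(T,S_{2,i+1}^n,S_1^{i-1}),\qquad U_i'=S_{1,i+1}^n.$$
By the chain rule and Lemma 2(ii),
$$nR'\ge I(T;S_2^n|S_1^n)=\sum_i\big[H(S_{2,i}|S_{1,i})-H(S_{2,i}|T,S_2^{i-1},S_1^n)\big]=\sum_iI(V_i;S_{2,i}|S_{1,i}).\tag{14}$$
Expanding in the opposite order gives the same bound with $V_i'$ in place of $V_i$.

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $(S_1,S_2,X,Y)=(S_{1,Q},S_{2,Q},X_Q,Y_Q)$ and
$$V=(Q,V_Q),\quad U=U_Q,\qquad V'=(Q,V'_Q),\quad U'=U'_Q.$$
The pair $(S_1,S_2)$ is independent of $Q$. By Lemma 2 and (14), the choice $(V,U)$ gives a law in $\mathcal P(R')$, and $(V',U')$ gives a law in $\mathcal P_0(R')$. Below, $\Phi$ and $\Psi$ refer to $(V,U)$. If $\Phi_i$ denotes the value of (2) for $(V_i,U_i)$, then $n\Phi=\sum_i\Phi_i$.

### B. Converse

For $0\le i\le n$ let
$$a_i=H(Y^i,S_2^i,S_{1,i+1}^n|W,T),\qquad b_i=H(S_2^i,S_{1,i+1}^n|T).$$
Then
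$$a_i-a_{i-1}=H(Y_i,S_{2,i}|U_i,V_i)-H(S_{1,i}|U_i,V_i),$$
$$b_i-b_{i-1}=H(S_{2,i}|V_i)-H(S_{1,i}|V_i).$$
The first line minus the second equals $H(Y_i|S_{2,i},V_i)-\Phi_i$. Since $W$ is independent of the states, $a_0=b_0$ and $a_n-b_n=H(Y^n|W,S_2^n)$. Summing over $i$ yields the identity
$$I(W;Y^n|S_2^n)=n\Phi+\Delta,\qquad \Delta=H(Y^n|S_2^n)-\sum_iH(Y_i|S_{2,i},V_i).\tag{15}$$

*First term of (7).* We have
$$\begin{aligned}
\Delta&\overset{(a)}{\le}\sum_iI(S_{1,i+1}^n;Y_i|S_2^n)\\
&\overset{(b)}{\le}\sum_iI(S_{1,i+1}^n;Y_i|S_2^n,S_1^{i-1})\\
&\overset{(c)}{=}\sum_iI(U_i';Y_i|S_{2,i},V_i')\\
&=nI(U';Y|S_2,V')\le nC_2^{st}(R').
\end{aligned}$$
Step (a) holds because $H(Y^n|S_2^n)\le\sum_iH(Y_i|S_2^n)$ and $(S_{2,i},V_i)$ is a function of $(S_2^n,S_{1,i+1}^n)$. Step (b) holds because $S_1^{i-1}$ and $S_{1,i+1}^n$ are independent given $S_2^n$. Step (c) uses Lemma 2(iii) and the fact that $(S_{2,i},V_i')$ is a function of $(S_2^n,S_1^{i-1})$.

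*Second term.* Since $H(Y^n|S_2^n)\le nH(Y|S_2,Q)\le nH(Y|S_2)$, we also have $\Delta\le nI(V;Y|S_2)$.

*Third term.* The message is independent of the states, and $V_i$ is a function of the states. Hence
$$\begin{aligned}
I(W;Y^n|S_2^n)&\le I(W;Y^n|S_1^n,S_2^n)\\
&\le\sum_i\big[H(Y_i|S_{1,i},S_{2,i},V_i)-H(Y_i|X_i,S_{1,i},S_{2,i})\big]\\
&=nI(X;Y|S_1,S_2,V).
\end{aligned}$$

All three estimates hold for the same law in $\mathcal P(R')$. With (13) and (15) they give $R-\epsilon_n\le C_2^{ub}(R')$, which proves (8).

### C. Comparison with the earlier upper bounds

Take any law in $\mathcal P(R')$. The choice $\tilde V=(V,S_1)$, $\tilde U=X$ is feasible for $C_2^{ub1}(R')$. Its value is
$$I(X;Y,S_2|V,S_1)=I(X;Y|S_1,S_2,V).$$
The choice of a constant $\tilde V$ and $\tilde U=(U,V,S_2)$ is feasible for $C_2^{ub2}(R')$. By (3), its value is
$$I(U,V,S_2;Y,S_2)-I(U,V,S_2;S_1)=H(S_2|S_1)+\Psi.$$
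This proves (9). ∎

## Appendix B. Proof of Theorem 2

### A. Condition (a)

In the notation of Appendix A, put
$$\bar V_i=(T,S_2^{i-1},J_{i+1}^n),\qquad \bar U_i=(U_i,S_{1,i+1}^n).$$
Then $V_i$ is equivalent to $(\bar V_i,S_{1,i+1}^n)$, and $\bar V_i$ is a function of $S_2^n$. Given $J_{i+1}^n$, the sequence $S_{1,i+1}^n$ is independent of $(S_2^n,S_{1,i})$. Therefore
$$S_{1,i+1}^n-\bar V_i-(S_{1,i},S_{2,i}).\tag{16}$$
By (16) and Lemma 2(i), the pair $(\bar V_i,\bar U_i)$ satisfies (1). Since $\bar V_i$ is a function of $V_i$, (14) gives $\sum_iI(\bar V_i;S_{2,i}|S_{1,i})\le nR'$.

By (16), the value of (2) for this pair is
$$\bar\Phi_i=\Phi_i+H(Y_i|S_{2,i},\bar V_i)-H(Y_i|S_{2,i},V_i).$$
Also $H(Y^n|S_2^n)\le\sum_iH(Y_i|S_{2,i},\bar V_i)$. Hence (15) gives $I(W;Y^n|S_2^n)\le\sum_i\bar\Phi_i$. Introducing $Q$ as before bounds this sum by $nC_2^{lb}(R')$, and (13) completes the proof.

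### B. Conditions (b), (c) and (d)

Given any law in $\mathcal P(R')$, we construct another whose value $\tilde\Phi$ is at least one of the three terms in (7). This shows that $C_2^{ub}\le C_2^{lb}$, and Theorem 1 then gives equality.

*Condition (b).* Keep $V$ and take $\tilde U=(X,S_1)$. Then
$$\tilde\Phi=I(X,S_1;Y|S_2,V)-H(S_1|S_2,V)=I(X;Y|S_1,S_2,V)-H(S_1|Y,S_2,V),$$
and the last entropy is zero.

*Condition (c).* Let $\Gamma$ be an independent uniform group element. Keep $V$ and take $\tilde U=(U,\Gamma)$, $\tilde X=\Gamma X$ and $\tilde Y=\Gamma Y$. By the symmetry of the channel, this law is in $\mathcal P(R')$. By transitivity, $\tilde X$ is uniform and independent of $(V,S_1,S_2)$. Together with $V-S_2-S_1$, this gives $I(V;\tilde Y|S_2)=0$. So, by (3),
$$\tilde\Phi=I(U,V,\Gamma;\tilde Y|S_2)-I(U,V;S_1|S_2)\ge I(U,V;\tilde Y|S_2,\Gamma)-I(U,V;S_1|S_2)=\Psi.$$

*Condition (d).* Take $\tilde U=(U,V)$. If $R'\ge H(S_2|S_1)$, take $\tilde V=S_2$. If $R'=0$, take $\tilde V$ constant. The latter is allowed because $I(V;S_2|S_1)=0$ implies $(U,V,X)-S_1-S_2$. In both cases, (2) and (3) give $\tilde\Phi=\Psi$. ∎

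## Appendix C. Proof of Theorem 3

We use the channels of Example 2.

### A. Achievability

We show that
$$C_2(\rho d)\ge m\min\{2\rho,1\}.\tag{17}$$
By monotonicity, it suffices to treat $0<\rho\le1/2$. Fix $0<\epsilon<\rho$ and let $P=\lfloor(\rho-\epsilon)n\rfloor$.

*Pairing.* Call two times $i\ne i'$ *matched* if $(F_{i'},G_{i'})=(G_i,F_i)$. The variable $J$ takes finitely many values, and its law is invariant under swapping the tables. By the law of large numbers, there are $P$ disjoint matched pairs with probability tending to one as $n\to\infty$. All parties know $J^n$ and select the pairs by a fixed rule. An error is declared if there are too few.

*Description.* For each selected pair, $T$ contains $\Theta_i+\Theta_{i'}$. This takes $Pd\le n\rho d$ bits.

*Encoding.* The message consists of $2P$ elements of $\mathcal K$, which are sent as the inputs $M$ at the paired times. At time $i'$ the encoder also sends
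$$\hat K_{i'}=K_i,\qquad \hat L_{i'}=G_i(K_i)(\Theta_i+\Theta_{i'})+L_i=F_{i'}(K_i)\Theta_{i'}.$$
It acts symmetrically at time $i$.

*Decoding.* By (12), $E_{i'}=K_i$ and $E_i=K_{i'}$. The decoder computes $M_i=Z_i-\Xi_iE_{i'}$, and similarly $M_{i'}$, without error.

The rate tends to $2(\rho-\epsilon)m$, which proves (17).

Next we show that
$$C_{2,k}^{lb}(\rho d)\ge C_2^{lb}(\rho d)\ge m\min\{\rho,1\}.\tag{18}$$
For $\rho\le1$, let $V$ be the output of an erasure channel that reveals $\Theta$ with probability $\rho$. Let $U=\hat K$ be uniform and independent of $(V,S_1,S_2)$. Send $M=0$, and send the valid tag $F(\hat K)\Theta$ whenever $V$ reveals $\Theta$. Then $I(V;S_2|S_1)\le\rho d$ and $\Phi=I(U;Y|S_2,V)\ge\rho m$.

### B. An upper estimate of the $k$-letter bound

Fix $k$. Bold letters denote $k$-tuples.

**Lemma 3.** Let $(\mathbf K,\mathbf M)$ have any law on $\mathcal K^k\times\mathcal K^k$. Let $\boldsymbol\Xi$ be uniform on $\mathcal K^k$ and independent of them, and put $Z_i=M_i+\Xi_iK_i$. Then
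$$H(\mathbf Z|\boldsymbol\Xi)\ge H(\mathbf K)-k.$$

*Proof.* If $a_i\ne a_i'$, the equation $b_i+\Xi_ia_i=b_i'+\Xi_ia_i'$ holds with probability $1/N$. Writing $\operatorname{dist}$ for Hamming distance, we get
$$\begin{aligned}
\mathbb E\big[p(\mathbf Z|\boldsymbol\Xi)\,\big|\,\mathbf K=\mathbf a,\mathbf M=\mathbf b\big]
&=\sum_{\mathbf a',\mathbf b'}p(\mathbf a',\mathbf b')\Pr\{b_i+\Xi_ia_i=b_i'+\Xi_ia_i'\ \ \forall i\}\\
&\le\sum_{\mathbf a'}p(\mathbf a')N^{-\operatorname{dist}(\mathbf a,\mathbf a')}.
\end{aligned}$$
By Jensen's inequality,
$$H(\mathbf K)-H(\mathbf Z|\boldsymbol\Xi)\le\log\mathbb E\,\frac{p(\mathbf Z|\boldsymbol\Xi)}{p(\mathbf K)}\le\log\sum_{\mathbf a'}p(\mathbf a')\sum_{\mathbf a}N^{-\operatorname{dist}(\mathbf a,\mathbf a')}.$$
The inner sum equals $(1+(N-1)/N)^k\le2^k$. ∎

Set
$$\delta=q^{-k-1},\qquad r=8\delta^{-2}(k+1)(m+\ell),\qquad s=8\delta^{-2}kd,\qquad \kappa=r+\log(2/\delta).$$

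**Lemma 4.** If $\kappa<d$, then for every $R'\ge0$,
$$C_{2,k}^{lb}(R')\le m\Big(\frac{R'+\ell+1}{d-\kappa}+\frac2q+2^{-d}\Big)+\log s+2.\tag{19}$$

*Proof.* Take any law of the form (1) for $k$ channel uses with $I(V;\mathbf S_2|\mathbf S_1)\le kR'$. Put $\Omega=(\mathbf S_2,V)$ and $\Lambda=(\mathbf J,V)$. By (1), $\mathbf K$ is uniform and independent of $\Omega$.

*Step 1: reduction to the output $\mathbf E$.* Given $\Omega$, the variables $\mathbf S_1$ and $\mathbf K$ determine each other. Also $\boldsymbol\Xi$ is independent of $(\Omega,U,\mathbf K,\mathbf X,\mathbf E)$. Apply Lemma 3 conditionally on $(\Omega,U,\mathbf E)$ to obtain
$$\begin{aligned}
\Phi&=I(U;\mathbf E|\Omega)+I(U;\mathbf Z|\Omega,\mathbf E,\boldsymbol\Xi)-I(U;\mathbf K|\Omega)\\
&\le I(U;\mathbf E|\Omega)+km-H(\mathbf K|\Omega,U,\mathbf E)+k-I(U;\mathbf K|\Omega)\\
&=I(U;\mathbf E|\Omega)+I(\mathbf K;\mathbf E|\Omega,U)+k\\
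&\le H(\mathbf E|\Omega)+k.
\end{aligned}$$
Since $\Lambda$ is a function of $\Omega$,
$$\Phi\le\sum_{i=1}^kH(E_i|\Lambda)+k.\tag{20}$$

In Steps 2–4 the index $i$ is fixed.

*Step 2: a property of most tables.* Write $\mathbf G(\mathbf c)\boldsymbol\theta=(G_1(c_1)\theta_1,\dots,G_k(c_k)\theta_k)$. A *test* is a tuple
$$\tau=(a,b,\mathbf c,\mathbf l)\in\mathcal K\times\mathbb F_2^\ell\times\mathcal K^k\times(\mathbb F_2^\ell)^k,$$
and $a$ is its *target*. It represents an encoder that sees keys $\mathbf c$ and tags $\mathbf l$, and submits key $a$ with tag $b$. Define
$$\chi_\tau(\boldsymbol\theta)=\mathbf 1\{\mathbf G(\mathbf c)\boldsymbol\theta=\mathbf l\}\Big(\mathbf 1\{F_i(a)\theta_i=b\}-\frac1q\Big).$$
Call a value of $\mathbf J$ *bad* if there are tests $\tau_1,\dots,\tau_s$ with distinct targets, and points $\boldsymbol\theta^{(1)},\dots,\boldsymbol\theta^{(r)}$ with linearly independent $i$th components, such that
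$$\sum_{\alpha=1}^s\sum_{\beta=1}^r\chi_{\tau_\alpha}(\boldsymbol\theta^{(\beta)})\ge\frac{\delta rs}{2}.\tag{21}$$
Otherwise call it *good*.

Fix such tests and points, and condition on $\mathbf G$. Let $a_\alpha$ be the target of $\tau_\alpha$. The $rs$ vectors $F_i(a_\alpha)\theta_i^{(\beta)}$ are independent and uniform. So the terms in (21) are independent, have mean zero, and each lies in an interval of length one. By Hoeffding's inequality [19], (21) has probability at most $e^{-\delta^2rs/2}$.

The number of choices of tests and points is at most
$$2^{(k+1)(m+\ell)s}\,2^{kdr}=2^{\delta^2rs/4}.$$
Therefore
$$\Pr\{\mathbf J\text{ is bad}\}\le2^{-\delta^2rs/4}\le2^{-d}.\tag{22}$$

*Step 3: few targets are predictable.* For each value $\lambda$ of $\Lambda$, define
$$\mathcal H_\lambda=\{\theta:\Pr\{\Theta_i=\theta|\lambda\}>2^{-\kappa}\},\qquad \nu_\lambda(\boldsymbol\theta)=\Pr\{\boldsymbol\Theta=\boldsymbol\theta|\lambda\}\,\mathbf 1\{\theta_i\notin\mathcal H_\lambda\}.$$
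Put $\pi_i=\Pr\{\Theta_i\in\mathcal H_\Lambda\}$. If the tables in $\lambda$ are bad, let $\mathcal A_\lambda$ be empty. If they are good, let $\mathcal A_\lambda$ be the set of targets of those tests $\tau$ for which
$$\sum_{\boldsymbol\theta}\nu_\lambda(\boldsymbol\theta)\chi_\tau(\boldsymbol\theta)>\delta.$$

We claim that $|\mathcal A_\lambda|<s$. Otherwise, choose $s$ such tests with distinct targets, and let $\bar\chi$ be the average of their functions. Since $\bar\chi\le1$ and $\nu_\lambda$ has total mass at most one, the set $\mathcal D=\{\bar\chi\ge\delta/2\}$ satisfies $\nu_\lambda(\mathcal D)>\delta/2$.

Each value of $\theta_i$ has $\nu_\lambda$-mass at most $2^{-\kappa}$. The points of $\mathcal D$ therefore have more than $2^\kappa\delta/2=2^r$ distinct $i$th components, and $r$ of these are linearly independent. The corresponding points satisfy (21), although the tables are good. This proves the claim.

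*Step 4: the entropy of $E_i$.* Fix $\lambda$ with good tables. Given $\lambda$, the keys $\mathbf K$ are uniform and independent of $\boldsymbol\Theta$. By (1), the pair $(\hat K_i,\hat L_i)$ is drawn from a kernel $p(a,b|\lambda,\mathbf c,\mathbf l)$ that does not otherwise depend on $\boldsymbol\Theta$. Hence
$$\begin{aligned}
&\Pr\{\Theta_i\notin\mathcal H_\lambda,\ E_i\notin\mathcal A_\lambda\cup\{\mathsf e\}\mid\lambda\}\\
&\quad=\sum_{\mathbf c,\mathbf l}N^{-k}\sum_{a\notin\mathcal A_\lambda,\ b}p(a,b|\lambda,\mathbf c,\mathbf l)\ \nu_\lambda\{\mathbf G(\mathbf c)\boldsymbol\theta=\mathbf l,\ F_i(a)\theta_i=b\}\\
&\quad\le\sum_{\mathbf c,\mathbf l}N^{-k}\Big(\delta+\frac1q\,\nu_\lambda\{\mathbf G(\mathbf c)\boldsymbol\theta=\mathbf l\}\Big)\\
&\quad\le q^k\delta+\frac1q=\frac2q.
\end{aligned}$$
The first inequality is the definition of $\mathcal A_\lambda$.

With (22), the event $\{E_i\notin\mathcal A_\Lambda\cup\{\mathsf e\}\}$ has probability at most $\pi_i+2/q+2^{-d}$. Given $\Lambda$, the output $E_i$ takes at most $2^m$ values on this event, and at most $s$ values off it. Thus
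$$H(E_i|\Lambda)\le1+\log s+m\Big(\pi_i+\frac2q+2^{-d}\Big).\tag{23}$$

*Step 5: the description rate.* Since $|\mathcal H_\lambda|\le2^\kappa$, we have $H(\Theta_i|\Lambda)\le1+\pi_i\kappa+(1-\pi_i)d$. Equivalently,
$$I(\Lambda;\Theta_i)\ge\pi_i(d-\kappa)-1.$$
On the other hand,
$$\begin{aligned}
kR'&\ge I(V;\boldsymbol\Theta|\mathbf J,\mathbf K,\mathbf L)\\
&\overset{(a)}{\ge}I(V;\boldsymbol\Theta|\mathbf J,\mathbf K)-k\ell\\
&\overset{(b)}{=}I(\Lambda;\boldsymbol\Theta)-k\ell\\
&\overset{(c)}{\ge}\sum_iI(\Lambda;\Theta_i)-k\ell.
\end{aligned}$$
Step (a) uses $H(\mathbf L)\le k\ell$. Step (b) holds because $\mathbf K$ is independent of $(\Lambda,\boldsymbol\Theta)$ and $\mathbf J$ is independent of $\boldsymbol\Theta$. Step (c) uses the independence of the $\Theta_i$. It follows that
$$\frac1k\sum_i\pi_i\le\frac{R'+\ell+1}{d-\kappa}.$$
Combining this with (20) and (23) proves (19). ∎

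### C. The limits

Keep $k$ and $\rho$ fixed and let $m\to\infty$. Since $\log m\le q<2\log m$, we have
$$q\to\infty,\qquad \kappa=O\big(m(\log m)^{2k+2}\big)=o(d),\qquad \log s=O(\log m).$$
Lemma 4 therefore gives
$$C_{2,k}^{lb}(\rho d)\le m(\rho+o(1)).\tag{24}$$
By (20), we also have $C_{2,k}^{lb}(R')\le\log(N+1)+1\le m+2$ for every $R'$. Together with (18), these estimates prove (10).

The function $C_2^{ub}$ is nondecreasing, and by Theorem 2(d) it equals $C_2^{lb}$ for large $R'$. Hence $C_2^{ub}(R')\le m+2$ for every $R'$. Theorem 1 and (24) with $k=1$ give $C_2^{ub}(\rho d)\le m(2\rho+o(1))$. Together with (17) and $C_2\le C_2^{ub}$, this proves (11).

Finally, choosing $V=S_1$ and an independent uniform $U=M$ gives $C_2^{ub1}(R')\ge m$. By (9),
$$C_2^{ub2}(R')\ge H(S_2|S_1)\ge d-\ell\ge m.\qquad∎$$

## Appendix D. Proof of Lemma 1

Start from any finite auxiliary alphabets and fix $v$. Given $(U,V)=(u,v)$, the law of $(S_1,S_2,X,Y)$ is
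$$p(s_1,x|u,v)\,p(s_2|s_1,v)\,p(y|x,s_1,s_2).$$
Keep these conditional laws and change only the weights $p(u|v)$. By Carathéodory's theorem, $|\mathcal X||\mathcal S_1|+1$ values of $u$ suffice to preserve $p(s_1,x|v)$ and
$$H(S_1|U,V=v)-H(Y,S_2|U,V=v).$$
Do this for each $v$, and relabel the retained values of $u$ within a common alphabet. This preserves (1), the value of $\Phi$, and the law of $(V,S_1,S_2,X,Y)$.

Next, keep the conditional laws given $v$ and change only $p(v)$. By the same theorem, $|\mathcal Y||\mathcal S_2|+4$ values of $v$ suffice to preserve $p(s_2,y)$ and the four averages
$$\Phi,\qquad H(S_2|S_1,V),\qquad H(Y|S_2,V),\qquad I(X;Y|S_1,S_2,V).$$
Every conditional law has $p(s_1|s_2,v)=p(s_1|s_2)$, so the state law and the form (1) are retained. The rate constraint and all terms in (4) and (7) are then unchanged.

Both reductions preserve $U-V-(S_1,S_2)$ when it holds. With bounded alphabets the feasible sets are compact and the objectives are continuous, so the maxima are attained. ∎
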